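\documentclass{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\height}{ht}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Regeneration, mixing and the cost of depth\\ in quantum Monte Carlo estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the expected reward of a Markovian walk is cheaper to estimate on a quantum computer when the walk forgets its past. The reward is an arbitrary bounded vector-valued function of a path of length $T$, and the state space can be arbitrarily large. Cornelissen and Jerbi showed that the worst-case number of transition queries at high precision is $\tT(NT)$, where $N$ is the inverse precision times a power of the dimension. We show that it drops to $\tT(T+N\sqrt{T\tau})$ for walks that satisfy a one-step minorization condition with regeneration time $\tau$ and a samplable regeneration distribution. This holds even when the regenerations cannot be observed. No such saving is possible classically. In contrast, we construct walks that are exactly stationary after two steps and still require $\Omega(NT)$ queries. The difference between one-step and two-step minorization, which is a technicality in classical limit theory, can thus decide whether there is a quadratic quantum speed-up in the depth or none at all.
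\end{abstract}

\section{Introduction}

Many quantities computed by simulation depend on an entire trajectory. Examples are the probability that a queue ever violates a service guarantee, the payoff of a path-dependent option, and the expected error of a statistical procedure run on $T$ observations. To reach precision $\varepsilon$, a classical algorithm simulates about $1/\varepsilon^2$ trajectories and a quantum algorithm about $1/\varepsilon$ \cite{BHMT02,Mon15}. Both pay $T$ transitions for each trajectory.

Cornelissen and Jerbi \cite{CJ21} counted queries to the dynamics separately from queries to the reward. For $d$-dimensional rewards bounded by $R_{\max}$ in $\ell_q$-norm and a sufficiently small error $\varepsilon$ in $\ell_p$-norm, they proved that the optimal number of transition queries is $\tT(NT)$, where
\begin{equation}\label{eq:N}
N=\frac{R_{\max}}{\varepsilon}\,d^{\frac1p+\max\{0,\frac12-\frac1q\}}.
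\end{equation}
Their hard instances choose a branch in the first step and never leave it. Most walks that one simulates behave differently: queues empty, episodes restart, and noise washes out the initial condition. This raises a question that does not seem to have been studied. \emph{Is the factor $T$ the price of the depth of the walk, or of its memory?}

Forgetting obviously helps when the reward is a sum over states. For general functions of the path, it does not help classically. Even for independent coin tosses with bias near $1/T$, estimating the probability of seeing a head in $T$ tosses takes $\Omega(T/\varepsilon^2)$ samples. We find that the quantum answer depends on \emph{how} the walk forgets.

\paragraph{Main contributions}
Suppose that $P(s,\cdot)\ge a(s)\nu$ for a known function $a$ and a distribution $\nu$ that we can sample. One can then imagine that in state $s$ the walk restarts from $\nu$ with probability $a(s)$. If such a regeneration typically occurs within $\tau$ steps, we show that the transition complexity is $\tT(T+N\sqrt{T\tau})$. The bound has no dependence on the number of states and assumes nothing about reversibility or the structure of the reward. For $d=1$, constant $\tau$ and $\varepsilon\le T^{-1/2}$, it is the square root of the classical complexity.

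When the regenerations are visible, we also retain the optimal reward complexity of \cite{CJ21}. When they are hidden, our transition-optimal algorithm makes exponentially many reward queries. We reduce these to polynomially many at the cost of a factor $T^\alpha$, for any fixed $\alpha>0$.

We also show that rapid mixing cannot replace regeneration. If all rows of $P$ are equal, the complexity is $\tT(T+N\sqrt T)$. If we only know that all rows of $P^2$ are equal, it is $\tT(NT)$, as for arbitrary walks. Table~\ref{tab} collects these results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|c|c}
Walk dynamics & Transition queries & Reward queries\\\hline
Arbitrary \cite{CJ21} & $\tT(NT)$ & $\tO(Q_R)$\\\hline
$\tau$-regenerative, visible & $\tT(T+N\sqrt{T\tau})$ & $\tO(Q_R)$\\\hline
 & $\tT(T+N\sqrt{T\tau})$ & $2^{\O(T/\tau)}\,\tO(Q_R)$\\
$\tau$-regenerative, hidden & $\tO(T^\alpha(T+N\sqrt{T\tau}))$ & $(NTd)^{\O_\alpha(1)}$\\
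 & $\tO(T+NT^{3/4}\tau^{1/4})$ & $\tO(Q_R)$\\\hline
Stationary after two steps & $\tT(NT)$ & $\tO(Q_R)$
\end{tabular}
\caption{The query complexities of Theorems~\ref{thm:upper} and~\ref{thm:lower}. Here $Q_R$ is the optimal reward complexity from \cite{CJ21}. The lower bounds hold for $N=\Omega(d)$, as in \cite{CJ21}, and remain valid when the reward function is known.}
\label{tab}
\end{table}

\paragraph{Quantum algorithms}
Amplitude estimation needs one copy of a state and many reflections about it. Regeneration makes the path a function of about $T/\tau$ independent blocks, and Grover search reflects about a product of $m$ states at the cost of preparing about $\sqrt m$ of them. This settles the visible case.

In the hidden case we cannot draw a block, because we cannot tell where it ends. We can insert regenerations of our own, but these change the law of the walk. We cancel their effect by extrapolating in the insertion rate, which represents each block by a signed measure. The product of these measures has exponentially large weight. Nevertheless, we prove that an average of $48$ signed samples has no more variance than one true sample, and this property is preserved by products.

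\paragraph{Lower bounds}
All hard instances encode parities. For the two-step result, the walk visits independent uniformly random vertices, and its state includes a share of a secret attached to the edge it last used. Any path of length $T$ reveals one secret. We show that the algorithm cannot distinguish the complete graph from a sparse, locally tree-like one. On a tree, each share can be simulated from a single bit of a parity.

\paragraph{Related work}
Later quantum mean estimators \cite{CHJ22,KO23} improve the dependence on the variance and remove logarithmic factors, but they treat a trajectory as one indivisible sample. So does the recent work of Neuman on general path functionals \cite{Neu26}. Srikant \cite{Sri26} combines amplitude estimation with regeneration in order to express steady-state quantities through a single cycle. Savings in the horizon are known for state rewards at a cost linear in the number of states \cite{WSK21}, and for preparing the time-$T$ vector of a reversible chain \cite{AS19}. For arbitrary path rewards on large state spaces, we know of no earlier bound below $NT$.

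Our reflection is a commuting case of spectral gap amplification \cite{SB13}, and is close to the fast quantum OR lemma \cite{BKL19}. The splitting construction is due to Nummelin \cite{Num78} and Athreya and Ney \cite{AN78}. Classically, regenerations are located by evaluating \cite{MTY95} or estimating \cite{BC06} transition densities, and multi-step minorizations give essentially the same limit theory as one-step ones \cite{MT09}. Our treatment of hidden regenerations borrows from zero-noise extrapolation \cite{TBG17}, U-statistics \cite{Hoe48} and Taylor interpolation \cite{Bar16}. The two-step lower bound uses the secret sharing scheme of Benaloh and Rudich for connectivity (see \cite{Bei11}) and Zhandry's small-range method \cite{Zha12,Zha15}.

\paragraph{Organization}
Section~\ref{sec:prelim} collects standard tools, and Section~\ref{sec:problem} defines the problem and the access models. Section~\ref{sec:alg} contains the algorithms and Section~\ref{sec:lb} the lower bounds. We give applications in Section~\ref{sec:app} and open problems in Section~\ref{sec:disc}.

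\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\e_x$ for the basis vector or point mass at $x$. For a signed or complex measure $\mu$ on a countable set, we let $\mu(g)=\sum_x\mu(x)g(x)$ and call $\norm{\mu}_1$ its \emph{weight}. Two random objects are \emph{$\delta$-close} if their laws are within total variation distance $\delta$. Tildes hide polylogarithmic factors in the depth, the dimension and the inverse precisions, and never in the number of states. Oracles may be inverted and controlled.

\subsection{Estimation and extrapolation techniques}

The first tool is the dyadic mean estimator of \cite{Hei02,Mon15}, with copies and reflections counted separately.

\begin{lemma}[Mean estimation from few copies]\label{lem:mean}
Let $n\ge2$, and let $X$ be the real-valued outcome of measuring a register of $\ket\psi$. Suppose that $X$ is $\O(n^{-2})$-close to some $X'$ with $\E X'^2=\O(1)$. Then we can estimate $\E X'$ up to $\O(1/n)$, with probability $0.95$, using $\polylog(n)$ copies of $\ket\psi$ and $\tO(n)$ reflections about it.
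\end{lemma}

\begin{proof}
From one copy and $M$ reflections, amplitude estimation finds an acceptance probability $b$ up to $\O(\sqrt b/M+1/M^2)$, with probability at least $4/5$ \cite[Theorem 12]{BHMT02}. Let $I_0=(0,1]$ and $I_l=(2^{l-1},2^l]$ for $1\le l\le\lceil\log_2n\rceil$. Each $b_l^\pm=2^{-l}\E[|X|1_{\pm X\in I_l}]$ is the acceptance probability of a query-free test on $\ket\psi$. By the hypothesis, $b_l^\pm=\O(4^{-l})$ and $\sum_l2^l(b_l^+-b_l^-)=\E X'+\O(1/n)$. With $M=\lceil n\log_2 n\rceil$, we obtain each $2^lb_l^\pm$ up to $\O(1/M)$. Taking medians makes all these estimates correct simultaneously.
\end{proof}

\begin{lemma}[Chebyshev extrapolation]\label{lem:cheb}
Let $J\in\N$ and $\theta>0$. There are nodes $z_0,\dots,z_J\in[\theta,2J^2\theta]$ and real weights with $\sum_l|w_l|\le4$, such that $\sum_lw_lg(z_l)=g(0)$ for every polynomial $g$ of degree at most $J$.
\end{lemma}

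\begin{proof}
Take the extrema of the Chebyshev polynomial $T_J$, moved affinely to $[\theta,(1+J^2)\theta]$, and their Lagrange weights at $0$. Since $0$ lies outside the interval, the weights alternate in sign. Hence $\sum_l|w_l|=T_J(1+2/J^2)\le T_J(\cosh(2/J))=\cosh2<4$.
\end{proof}

\section{Monte Carlo estimation on regenerative walks}\label{sec:problem}

\subsection{Walks and rewards}

We use the exact-depth setting of \cite{CJ21}. A walk on a finite set $S$ starts in $s_0$ and has transition matrix $P$. The reward $R:S^{T+1}\to\R^d$ is bounded by $R_{\max}$ in $\ell_q$-norm, and its value is $V=\E R(s_0,\dots,s_T)$. Given an orthogonal matrix $O$, the \emph{multivariate problem} is to output $\mathbf v$ with $\norm{\mathbf v-OV}_p\le\varepsilon$, with probability $2/3$. We assume $T\ge2$ and $\varepsilon<R_{\max}=1$, and we write $\sigma=d^{\max\{0,1/2-1/q\}}$. Thus $\norm{R}_2\le\sigma$ and $N=\sigma d^{1/p}/\varepsilon$.

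\subsection{Regeneration}

For $a:S\to[0,1]$ and a distribution $\nu$ on $S$, let $a\nu$ be the matrix with entries $a(s)\nu(s')$.

\begin{definition}[Regenerative walks]
Let $\tau\in[T]$. The walk is \emph{$\tau$-regenerative} with respect to $(a,\nu)$ if $P\ge a\nu$ entry-wise and every row sum of $(P-a\nu)^\tau$ is at most $1/2$.
\end{definition}

Mark each transition $(s,s')$ independently with probability $a(s)\nu(s')/P(s,s')$. A step from $s$ is then marked with probability $a(s)$, and a marked step lands in a fresh sample from $\nu$. The row sums of $(P-a\nu)^\tau$ are the probabilities of seeing no mark in $\tau$ steps.

Independent samples have $\tau=1$. More generally, suppose that $P(s,\cdot)\ge\beta\nu$ on a set $C$ that is reached from every state in expected time at most $h$. With $a=\beta1_C$, Markov's inequality gives $\tau=\lceil2(h+1)/\beta\rceil$. This includes Doeblin's condition, where $C=S$, and a recurrent state $s^*$, where $C=\{s^*\}$, $\beta=1$ and $\nu=P(s^*,\cdot)$.

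We will thin the marks. Fix $\theta\in(0,1]$, keep each mark with probability $\theta$, and set
\[K=P-\theta a\nu,\qquad L=\lceil\tau/\theta\rceil.\]
Cut the infinite trajectory into \emph{blocks}. Once a block contains at least $L$ states, it ends at the next kept mark.

\begin{lemma}[Block decomposition]\label{lem:blocks}
The blocks are independent. A block with initial distribution $\iota$ has law
\begin{equation}\label{eq:block}
\pi(x_1,\dots,x_k)=\iota(x_1)\prod_{i=1}^{L-1}P(x_i,x_{i+1})\prod_{i=L}^{k-1}K(x_i,x_{i+1})\cdot\theta a(x_k),\qquad k\ge L,
\end{equation}
and $\iota=\nu$ for every block after the first. For all $J\in\N$, a block has more than $10JL$ states with probability at most $e^{-4J}$.
\end{lemma}

\begin{proof}
The walk moves from $s$ to $s'$ with a kept mark with probability $\theta a(s)\nu(s')$, and without one with probability $K(s,s')$. This gives the product form. From any state, $\tau$ steps contain a kept mark with probability at least $\theta/2$. Hence $k\ge L+j\tau$ has probability at most $e^{-j\theta/2}$, and we take $j=\lceil8J/\theta\rceil$.
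\end{proof}

\subsection{Access models}

We know $a$ and $\tau$. A \emph{transition query} is a call to
\[D_P:\ket s\ket0\mapsto\ket s\sum_{s'}\sqrt{P(s,s')}\ket{s'},\]
or to the analogous oracle for $\nu$. The latter is no extra assumption if $\nu$ is known or is a row of $P$. With only this access, we call the regenerations \emph{hidden}. We call them \emph{visible} if a query can also return the mark of the transition, which is automatic when $a$ takes values in $\{0,1\}$. Our algorithms allow the oracles to leave garbage, and our lower bounds hold for garbage-free oracles.

A \emph{trajectory of length $H$} consists of the first $H$ states of the walk, started from $s_0$ or from $\nu$. It costs at most $H$ transition queries.

The reward is given by a phase, probability, distribution or lattice oracle, as defined in \cite{CJ21}. The corresponding optimal complexities $Q_R$ are $d^{1/p}/\varepsilon$ times $d$, $d^{1-1/(2q)}$, $d^{1-1/q}$ and $d^{1-1/q}$. We use these oracles only through Lemma~\ref{lem:scalar}.

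\section{Quantum algorithms}\label{sec:alg}

We first reduce to scalar rewards, and then give an estimator for functions of independent samples, which handles visible regenerations. Next, we construct signed samples of blocks and use them to handle hidden regenerations. The resulting complexities are stated in Section~\ref{sec:algresults}.

\subsection{Reduction to scalar rewards}

A \emph{coin} for $f:S^{T+1}\to[0,1]$ is a circuit that, controlled on a path $\omega$, outputs $1$ with probability $f(\omega)$. The \emph{scalar problem} is to estimate $\langle f\rangle=\E f(s_0,\dots,s_T)$ up to $\O(1/n)$, with probability $2/3$, given a coin for $f$.

\begin{lemma}[From scalar to multivariate estimation]\label{lem:scalar}
Suppose that the scalar problem can be solved with $A(n)$ transition queries and $B(n)$ coin queries. Then, for some $n=\tO(N)$, the multivariate problem can be solved with $\tO(A(n))$ transition queries and $\tO(B(n)Q_R/N)$ reward queries.
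\end{lemma}

\begin{proof}
We use two facts from \cite{CJ21} about their grid $G_O\subseteq O^T[-\frac12,\frac12]^d$.
\begin{enumerate}
\item For $\delta\in(0,1/2)$ there are a known $b$ with $\sigma\le b=\O(\sigma\sqrt{\log(1/\delta)})$ and coins for functions $f_{\mathbf x}$, controlled on $\mathbf x\in G_O$, that cost $\tO(Q_R/N)$ reward queries. For each path $\omega$, all but a $\delta$-fraction of the $\mathbf x$ satisfy $|f_{\mathbf x}(\omega)-\frac12-\mathbf x^TR(\omega)/(4b)|\le\delta$. This is the first half of the proof of their Lemma 4.5, with the conversions of Lemmas 4.2--4.4 and the radius bounds of Lemma 4.8.
\item For some $\kappa=\Theta(d^{1/p}/\varepsilon)$, a Fourier measurement of $|G_O|^{-1/2}\sum_{\mathbf x}e^{i\kappa\mathbf x^TV}\ket{\mathbf x}$ gives each coordinate of $OV$ up to $\varepsilon d^{-1/p}$, with probability $5/6$. This is the proof of their Lemma 4.9, which follows \cite{Jor05}.
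\end{enumerate}
Let $\eta$ be a small constant. The average over $\mathbf x$ of $|\langle f_{\mathbf x}\rangle-\frac12-\mathbf x^TV/(4b)|$ is $\O(\delta\sqrt d)$. So for $\delta$ inverse polynomial in $N$ and $d$, the number $4b(\langle f_{\mathbf x}\rangle-\frac12)$ is within $\eta/\kappa$ of $\mathbf x^TV$ for all but an $\eta^2$-fraction of the $\mathbf x$.

Controlled on $\mathbf x$, run the scalar algorithm coherently with $n=\O(b\kappa/\eta)=\tO(N)$ and failure probability $\eta^2$. Apply the estimated phase and uncompute. This prepares the state in the second fact up to norm error $\O(\eta)$. The coordinate-wise median of $\O(\log 2d)$ runs solves the problem.
\end{proof}

\subsection{Estimation from independent samples}

\begin{lemma}[Reflection about a product state]\label{lem:reflect}
Suppose that each of $\ket{\psi_1},\dots,\ket{\psi_m}$ can be prepared with at most $H$ queries. Then we can reflect about their tensor product, up to norm error $\delta$, with $\O(H\sqrt m\log(1/\delta))$ queries.
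\end{lemma}

\begin{proof}
The projectors onto $\ket{\psi_i}$ in register $i$ commute. Label their joint eigenspaces by $y\in\{0,1\}^m$, where $y_i=0$ on the image of the $i$th projector. The product state spans the eigenspace $y=0$.

Controlled on an index $i$, undo the preparation of register $i$, flip a target qubit if that register is non-zero, and redo the preparation. After padding the $m$ circuits to a common query pattern, this costs $\O(H)$ queries. On the eigenspace $y$ it leaves the registers unchanged and acts as the standard oracle for $y$. Use Grover search to decide whether $y=0$, with error probability $\delta^2/4$, flip the phase if $y\neq0$, and uncompute. The error is at most $\delta$ on each eigenspace. These are orthogonal and invariant, so the total error is at most $\delta$.
\end{proof}

\begin{lemma}[Product estimators]\label{lem:product}
Let $Y_1,\dots,Y_m$ be independent, each generated by a classical procedure that makes at most $H$ transition queries. Let $\mu$ be a signed measure on $S^{T+1}$ of weight at most $B$, where $B\ge1$, that is a known function of the $Y_i$ and of query-free randomness. Suppose that $\mu(f)$ is $\O(n^{-2})$-close to some $X'$ with $\E X'^2=\O(1)$. Then we can estimate $\E X'$ up to $\O(1/n)$, with probability $0.9$, using $\tO(mH+n\sqrt mH)$ transition queries and $\tO(nB^2)$ coin queries.
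\end{lemma}

\begin{proof}
Given $\mu$, draw $\omega$ from $|\mu|/\norm\mu_1$, toss the coin, and multiply the outcome by $\norm\mu_1\sgn\mu(\omega)$. Let $X$ be the average of $\lceil B^2\rceil$ such trials. Then $X-\mu(f)$ has mean $0$ and variance at most $1$. Coupling $X'$ with $\mu(f)$ shows that $X$ is $\O(n^{-2})$-close to $X'+X-\mu(f)$, which has mean $\E X'$ and bounded second moment.

Run coherently, this experiment prepares a state $U(\ket{\psi_1}\cdots\ket{\psi_m}\ket0)$, where $\ket{\psi_i}$ purifies $Y_i$ and $U$ makes $\lceil B^2\rceil$ coin queries and no transition queries. A copy costs $mH$ transition queries. By Lemma~\ref{lem:reflect}, a reflection with inverse polynomial error costs $\tO(\sqrt mH)$ transition queries and two uses of $U$. Now apply Lemma~\ref{lem:mean}.
\end{proof}

\begin{lemma}[Value estimation (visible regenerations)]\label{lem:visible}
With visible regenerations, the scalar problem can be solved with $\tO(T+n\sqrt{T\tau})$ transition queries and $\tO(n)$ coin queries.
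\end{lemma}

\begin{proof}
Take $\theta=1$ and $J=\lceil\log_2(nT)\rceil$. Draw $m=\lceil(T+1)/\tau\rceil$ independent blocks, the first from $s_0$ and the others from $\nu$, each truncated after $10J\tau$ states. By Lemma~\ref{lem:blocks}, the first $T+1$ states of their concatenation are $me^{-4J}$-close to a true path. Apply Lemma~\ref{lem:product} to the point mass on these states.
\end{proof}

\subsection{Signed samples}

When the regenerations are hidden, we have no sampler for the kernel $K$ in \eqref{eq:block}. The following objects take the place of samples.

\begin{definition}[Proxies]
A random complex measure $\mu$ of bounded weight is a \emph{$c$-proxy} for a distribution $\Pi$ if $\E\mu=\Pi$ and $\E|\mu(g)-\Pi(g)|^2\le c\Var_\Pi(g)$ for every bounded function $g$.
\end{definition}

The point mass at a true sample is a $1$-proxy. The average of $C$ independent $c$-proxies is a $(c/C)$-proxy. The image of a $c$-proxy under a map is a $c$-proxy for the image of $\Pi$.

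\begin{lemma}[Products of proxies]\label{lem:tensor}
If $\mu_1,\dots,\mu_m$ are independent $1$-proxies for $\Pi_1,\dots,\Pi_m$, then $\bigotimes_i\mu_i$ is a $1$-proxy for $\bigotimes_i\Pi_i$.
\end{lemma}

\begin{proof}
The mean is correct by independence. Given the mean, the condition for $c=1$ reads $\E|\mu(g)|^2\le\Pi(|g|^2)$. Conditioning on $\mu_2$, we get
\[\E|(\mu_1\otimes\mu_2)(g)|^2\le\sum_x\Pi_1(x)\,\E|\mu_2(g(x,\cdot))|^2\le(\Pi_1\otimes\Pi_2)(|g|^2).\]
The claim follows by induction.
\end{proof}

For $z\in\mathbb C$, let $\pi_z$ be given by \eqref{eq:block} with $K$ replaced by
\begin{equation}\label{eq:Mz}
M_z(s,s')=K(s,s')+za(s)\big(\nu(s')-P(s,s')\big)=(1-za(s))P(s,s')+(z-\theta)a(s)\nu(s').
\end{equation}
The law we want is $\pi_0$. For $z\in[\theta,1]$ we can sample $\pi_z$ without seeing any marks. Follow the walk for $L$ states. From then on, in state $s$:
\begin{itemize}
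\item stop, with probability $\theta a(s)$;
\item \emph{restart}, by drawing the next state from $\nu$, with probability $(z-\theta)a(s)$;
\item otherwise, take a step of the walk.
\end{itemize}
This procedure stops almost surely, since $S$ is finite and $\{a>0\}$ is reachable from every state.

We will extrapolate from these values of $z$ to $0$. Lemma~\ref{lem:moment} in the appendix shows that, for $\theta\le1/2$, the measure $\pi_z$ vanishes wherever $\pi_0$ does, and
\begin{equation}\label{eq:moment}
\E_{\pi_0}\left|\frac{\pi_z}{\pi_0}\right|^{2J}\le1+\frac{32J^2|z|^2}{\theta}\qquad\text{whenever }32J^2|z|^2\le\theta.
\end{equation}
So $\pi_z$ is comparable to $\pi_0$ on a disc of radius about $\sqrt\theta$, whereas we only need to extrapolate over a distance $\theta$. This is the reason for thinning the marks.

\begin{lemma}[Signed samples of blocks]\label{lem:signed}
Let $m,J\in\N$ with $J\ge10$, and let $\theta=1/(10^5mJ^6)$. Let $\Pi$ be the joint law of $m$ independent blocks, each started from $s_0$ or from $\nu$. From $\O(mJ^4)$ independent trajectories of length $10JL$ and query-free randomness, we can compute a signed measure that is $m2^{-J}$-close to a $48$-proxy for a distribution $\widetilde\Pi$ with $\norm{\widetilde\Pi-\Pi}_1\le2^{-J}$. Both the measure and the proxy are real and have weight at most $4$.
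\end{lemma}

\begin{proof}
Let $\Pi_z$ be the product of the $m$ measures $\pi_z$, and take $z_l,w_l$ from Lemma~\ref{lem:cheb}. Note that $\sum_lw_l=1$ and $z_l\in[\theta,1]$. Our measure is $\sum_lw_l\e_{Y_l}$, with independent $Y_l\sim\Pi_{z_l}$.

First, we control the densities. For each fixed tuple of blocks, $Z_z=\Pi_z/\Pi$ is a polynomial in $z$ with $Z_0=1$. Let $\rho=40J^2\theta$. By \eqref{eq:moment} and independence,
\[\E_\Pi|Z_z|^{2J}\le(1+0.512/m)^m\le2\qquad(|z|\le\rho).\]
Let $\overline Z$ be the average of $|Z_z|$ over the circle $|z|=\rho$. Jensen's inequality gives $\E_\Pi\overline Z^{2J}\le2$. By Cauchy's estimate, the $j$th coefficient of $Z_z$ has modulus at most $\overline Z\rho^{-j}$. Since $z_l\le\rho/20$, we obtain
\begin{equation}\label{eq:cauchy}
|Z_{z_l}-1|\le\overline Z/19,\qquad\Big|\sum_lw_lZ_{z_l}-1\Big|\le20^{-J}\,\overline Z.
\end{equation}

Next, we define the proxy, which is used only in the analysis. Let $\mathcal G=\{\overline Z\le2\}$, and let $\Pi'_l$ be $\Pi_{z_l}$ conditioned on $\mathcal G$. By \eqref{eq:cauchy},
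\[\Pi_{z_l}(\mathcal G^c)\le\E_\Pi[\overline Z1_{\overline Z>2}]\le4^{1-J},\]
and therefore $|\Pi'_l/\Pi-1|\le1/8$ on $\mathcal G$. The measure $\widetilde\Pi=\sum_lw_l\Pi'_l$ has total mass $1$, is supported on $\mathcal G$, and satisfies $|\widetilde\Pi/\Pi-1|\le1/2$ there. It is thus a probability distribution, and $\Pi'_l\le3\widetilde\Pi$. Moreover,
\[\norm{\widetilde\Pi-\Pi}_1\le2\cdot20^{-J}+8\cdot4^{1-J}\le2^{-J}.\]
For independent $Y'_l\sim\Pi'_l$, the measure $\mu'=\sum_lw_l\e_{Y'_l}$ has mean $\widetilde\Pi$, and
\[\Var\mu'(g)\le\sum_lw_l^2\,\E_{\Pi'_l}|g-\widetilde\Pi(g)|^2\le16\cdot3\Var_{\widetilde\Pi}(g).\]

Finally, we bound the cost. By Lemma~\ref{lem:blocks}, \eqref{eq:moment} and Cauchy--Schwarz, a block drawn from $\pi_{z_l}$ has more than $10JL$ states with probability at most $\sqrt{2e^{-4J}}\le4^{-J}$. Whenever the sampler stops or restarts, it stops with conditional probability $\theta/z_l\ge1/(2J^2)$. So it restarts more than $4J^3$ times with probability at most $e^{-2J}\le4^{-J}$.

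We can therefore run the sampler on $4J^3+1$ trajectories drawn in advance, switching to the next one at each restart. If either limit is exceeded, we output a fixed block. The resulting measure is $(J+1)(4^{1-J}+2m4^{-J})$-close to $\mu'$, and this quantity is at most $m2^{-J}$.
\end{proof}

\begin{lemma}[Signed samples of trajectories]\label{lem:traj}
Let $H\ge\tau$ and $\delta\in(0,1/2)$. From $\tO(\sqrt{H/\tau})$ independent trajectories of length $\tO(\sqrt{H\tau})$ and query-free randomness, we can compute a signed measure on $S^H$ that is $\delta$-close to a $48$-proxy for a distribution $\delta$-close to the law of a trajectory of length $H$. Both weights are at most $4$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:signed} with $m=\lceil\sqrt{H/\tau}\rceil$ and $J=10+\lceil\log_2(m/\delta)\rceil$. Then $L=\O(J^6\sqrt{H\tau})$ and $mL\ge m^2\tau\ge H$. Concatenate the blocks and keep the first $H$ states.
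\end{proof}

\subsection{Value estimation with hidden regenerations}

\begin{lemma}[Value estimation (hidden regenerations)]\label{lem:hidden}
With hidden regenerations, the scalar problem can be solved with
\begin{enumerate}
\item $\tO(T+n\sqrt{T\tau})$ transition queries and $2^{\O(T/\tau)}\tO(n)$ coin queries, or with
\item $\tO(T+nT^{3/4}\tau^{1/4})$ transition queries and $\tO(n)$ coin queries.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, use Lemma~\ref{lem:signed} with $m=1$ and $J=10+\lceil\log_2(n^2T)\rceil$, so that $L=\tO(\tau)$. The path is a function of the first $m'=\lceil(T+1)/L\rceil$ blocks. For each of these blocks, average $48$ independent signed samples. Let $\mu$ be the image on $S^{T+1}$ of the product of the $m'$ averages.

By Lemma~\ref{lem:tensor}, $\mu$ is $\O(n^{-2})$-close to a $1$-proxy $\mu'$ for a distribution that is $\O(n^{-2})$-close to the law of the path. Hence $\E\mu'(f)^2\le1$ and $\E\mu'(f)=\langle f\rangle+\O(n^{-2})$. The measure $\mu$ has weight at most $4^{m'}$, and it depends on $\tO(T/\tau)$ independent trajectories of length $\tO(\tau)$. The claim follows from Lemma~\ref{lem:product}.

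For the second claim, apply Lemma~\ref{lem:product} to the measure of Lemma~\ref{lem:traj}, with $H=T+1$ and $\delta=n^{-2}$.
\end{proof}

To get close to the first bound with polynomial weight, we apply Lemma~\ref{lem:traj} recursively. At each level we expand the product of the signed measures around a product of empirical measures, and keep only the low-order terms. The result hardly depends on the empirical measures. They can therefore be drawn once, and need not take part in the reflections.

\begin{lemma}[Value estimation (polynomially many coin queries)]\label{lem:poly}
Fix $\alpha\in(0,1)$. With hidden regenerations, the scalar problem can be solved with $\tO(T^\alpha(T+n\sqrt{T\tau}))$ transition queries and $(nT)^{\O(1)}$ coin queries. All implied constants may depend on $\alpha$.
\end{lemma}

\begin{proof}
We may assume that $T\ge\log n$, since otherwise plain amplitude estimation costs $\tO(n)$. Let
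\[h=\lceil\log_2(1/\alpha)\rceil,\qquad\rho=2T^{\alpha/(2h)},\qquad C=\lceil5\rho^2\rceil,\qquad D=\lceil\log n/\log\rho\rceil.\]
An \emph{$(m,H)$-scheme} consists of a classical random seed $\zeta$, $m$ trajectories of length $H$ and query-free randomness, all independent, together with a signed measure $\mu$ on $S^{T+1}$ that is a known function of them. We require that $\mu$ has weight at most some $B=(nT)^{\O(1)}$ for all arguments, and that $F=\mu(f)$ satisfies
\begin{equation}\label{eq:scheme}
\E F^2=\O(1),\qquad\E\big|\E[F\mid\zeta]-\langle f\rangle\big|=\O(1/n).
\end{equation}
The point mass at a true path is a $(1,T+1)$-scheme with an empty seed.

We now turn an $(m,H)$-scheme with $m=T^{\O(1)}$ and $H\ge\tau$ into a new one. For $i\in[m]$, let $\lambda_i$ be the empirical measure of $C$ independent copies of the $i$th trajectory, and add it to the seed. Let $\mu_i$ be the average of $48C$ independent signed samples of that trajectory from Lemma~\ref{lem:traj}, with $\delta$ chosen below. Integrate $\mu$, as a function of its $m$ trajectories, against
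\[\bigotimes_{i=1}^m\big(\lambda_i+z(\mu_i-\lambda_i)\big).\]
The result is a polynomial in $z$ whose coefficients are signed measures. Let $\mu^+$ be the sum of the coefficients of degree at most $D$. Since $\norm{\lambda_i}_1=1$ and $\norm{\mu_i-\lambda_i}_1\le5$, its weight is at most $B^+=B(1+5m)^D=(nT)^{\O(1)}$. We take $\delta=1/(nCm(B^+)^2)$.

To verify \eqref{eq:scheme}, first consider an ideal experiment. Replace each signed sample by its proxy, whose mean we call $\widetilde\Pi_i$, and draw $\lambda_i$ from $\widetilde\Pi_i$ as well. For $|z|=\rho$, the $i$th factor is then a $1$-proxy for $\widetilde\Pi_i$, because $(|1-z|^2+|z|^2)/C\le1$. Let $g(z)=\sum_jg_jz^j$ be the polynomial above applied to $f$. Parseval's identity and Lemma~\ref{lem:tensor} give
\[\sum_j\rho^{2j}\,\E g_j^2\le\max_{|z|=\rho}\E|g(z)|^2\le\E F^2+B^2m\delta=\O(1).\]
Since $\rho\ge2$, the variable $F^+=\sum_{j\le D}g_j$ has bounded second moment, and its $L^2$-distance from $g(1)$ is $\O(\rho^{-D})=\O(1/n)$. But $g(1)$ does not involve the $\lambda_i$, and its expectation given the new seed is $\E[F\mid\zeta]+\O(Bm\delta)$. This proves \eqref{eq:scheme} in the ideal experiment.

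Now couple the real and ideal experiments, using independent couplings for the seeds and for the remaining variables. They differ with probability at most $49Cm\delta$, and $|F^+|\le B^+$ in both. By the choice of $\delta$, \eqref{eq:scheme} carries over to the real experiment.

The new scheme has $m^+=\tO(Cm\sqrt{H/\tau})$ and $\tau\le H^+=\tO(\sqrt{H\tau})$, and its seed costs $CmH$ further queries. After $h$ rounds we have $mH=\tO(T^{1+\alpha})$ and $H=\tO(\tau T^\alpha)$, and the whole seed costs $\tO(T^{1+\alpha})$. Draw the seed. By Markov's inequality, with probability $0.9$ the conditional second moment is $\O(1)$ and the conditional bias is $\O(1/n)$. Lemma~\ref{lem:product} completes the proof, since $\sqrt mH=\tO(T^\alpha\sqrt{T\tau})$.
\end{proof}

\subsection{Results}\label{sec:algresults}

\begin{theorem}[Algorithms for regenerative walks]\label{thm:upper}
Let $p,q\in[1,\infty]$, let $O$ be orthogonal, let $N$ be as in \eqref{eq:N}, and fix $\alpha>0$. On $\tau$-regenerative walks, with any of the four reward oracles, the multivariate problem can be solved within each of the following budgets.
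\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|c|c}
Regenerations & Transition queries & Reward queries\\\hline
Visible & $\tO(T+N\sqrt{T\tau})$ & $\tO(Q_R)$\\
Hidden & $\tO(T+N\sqrt{T\tau})$ & $2^{\O(T/\tau)}\,\tO(Q_R)$\\
Hidden & $\tO(T^\alpha(T+N\sqrt{T\tau}))$ & $(NTd)^{\O_\alpha(1)}$\\
Hidden & $\tO(T+NT^{3/4}\tau^{1/4})$ & $\tO(Q_R)$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Insert Lemmas~\ref{lem:visible}, \ref{lem:hidden} and~\ref{lem:poly} into Lemma~\ref{lem:scalar}.
\end{proof}

\section{Lower bounds}\label{sec:lb}

We first prove a lower bound for a problem about bit strings. It adds a search layer to the composition of majority and parity used in \cite{CJ21}. We then embed this problem in regenerative walks and in walks that mix in two steps. The reward function never depends on the input.

\subsection{Reduction to estimating a sign vector}

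Let $k,m,h\in\N$ with $k$ odd. An input $x$ consists of \emph{rows} $x_{j,\ell,i}\in\{0,1\}^h$, for $j\in[d]$, $\ell\in[k]$ and $i\in[2m]$. We promise that for each $(j,\ell)$ exactly one row has odd parity. Let $y_{j,\ell}=1$ if that row has $i\le m$, and $y_{j,\ell}=-1$ otherwise. We also promise that $c_j=\sum_\ell y_{j,\ell}$ lies in $\{-1,1\}$ for every $j$.

\begin{lemma}[Hardness of estimating the sign vector]\label{lem:adv}
Let $O'$ be orthogonal. An algorithm that on every input outputs $\widehat{\mathbf z}$ with $\norm{\widehat{\mathbf z}-O'\mathbf c}_1\le d/20$, with probability at least $0.6$, makes $\Omega(dk\sqrt m\,h)$ queries to $x$.
\end{lemma}

\begin{proof}
We use the adversary method \cite{Amb02}, summed over the coordinates. Let $x$ be a uniformly random valid input, so that $\mathbf c$ is uniform on $\{-1,1\}^d$. To obtain $x^j$, choose a random $\ell$ with $y_{j,\ell}=c_j$. Flip a random bit of its odd row, and a random bit of a random row in the opposite half. This flips $c_j$. It is a step in a regular undirected graph, so the pair $(x,x^j)$ is exchangeable.

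Let $\psi_x$ be the state of the algorithm, and let $\Phi=\sum_j\E\norm{\psi_x-\psi_{x^j}}^2$. Initially $\Phi=0$. Let $\alpha_{x,e}$ be the norm of the part of $\psi_x$ that queries position $e$. Put $w_{x,e}=m^{-1/2}$ if $e$ lies in an odd row of $x$, and $w_{x,e}=m^{1/2}$ otherwise. One query changes $\langle\psi_x,\psi_{x^j}\rangle$ by at most
\[\sum_{e\text{ flipped}}2\alpha_{x,e}\alpha_{x^j,e}\le\sum_{e\text{ flipped}}\big(w_{x,e}\alpha_{x,e}^2+w_{x^j,e}\alpha_{x^j,e}^2\big).\]
Given $x$, a position with first index $j$ is flipped with probability at most $2/(kh)$ in an odd row, and at most $2/(kmh)$ in an even row. Using exchangeability and summing over $j$, we see that a query increases $\Phi$ by at most $8/(k\sqrt m\,h)$.

It remains to show that $\Phi=\Omega(d)$ at the end. Let $\mathbf z=O'\mathbf c$ and $\mathbf u=O'^T\sgn(\widehat{\mathbf z})$, with $\sgn0=1$, so that $\norm{\mathbf u}_2^2=d$. We have both $\mathbf c^T\mathbf u\ge\norm{\mathbf z}_1-2\norm{\widehat{\mathbf z}-\mathbf z}_1$ and $\mathbf c^T\mathbf u\ge-\norm{\mathbf z}_1$. Khintchine's inequality gives $\E\norm{\mathbf z}_1\ge d/\sqrt2$. Hence
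\[\E\,\mathbf c^T\mathbf u\ge0.2\,d/\sqrt2-d/10\ge d/25.\]
Let $U_j$ be the observable for $u_j$, so that $\sum_jU_j^2=dI$. By exchangeability and Cauchy--Schwarz,
\begin{align*}
2\,\E\,\mathbf c^T\mathbf u&=\sum_j\E\big[c_j\big(\langle\psi_x,U_j\psi_x\rangle-\langle\psi_{x^j},U_j\psi_{x^j}\rangle\big)\big]\\
&\le\sum_j\E\big[\norm{\psi_x-\psi_{x^j}}\big(\norm{U_j\psi_x}+\norm{U_j\psi_{x^j}}\big)\big]\le2\sqrt{\Phi d}.
\end{align*}
Thus $\Phi\ge d/625$.
\end{proof}

From now on, assume that $N\ge120d$, and let $k$ be the largest odd integer that is at most $N/(120d)$. Then $dk=\Theta(N)$. For $q\le2$, let $A=I$. For $q>2$, let $A$ be the Hartley matrix, with entries $(\cos(2\pi ij/d)+\sin(2\pi ij/d))/\sqrt d$. In both cases $A$ is orthogonal, and the vectors $\mathbf r_j=\frac\sigma2A\e_j$ have $\ell_q$-norm at most $1$.

\begin{lemma}[Reduction to the multivariate problem]\label{lem:embed}
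Suppose that $V=\frac{\eta}{dk}\sum_jc_j\mathbf r_j$ for a known $\eta\ge1/3$. From any $\mathbf v$ with $\norm{\mathbf v-OV}_p\le\varepsilon$, we can compute $\widehat{\mathbf z}$ with $\norm{\widehat{\mathbf z}-OA\mathbf c}_1\le d/20$.
\end{lemma}

\begin{proof}
Let $\widehat{\mathbf z}=2dk\mathbf v/(\eta\sigma)$. By H\"older's inequality, the error is at most $6dk\varepsilon d^{1-1/p}/\sigma=6d^2k/N\le d/20$.
\end{proof}

\subsection{Lower bounds for regenerative walks}

\begin{lemma}[Lower bound with visible regenerations]\label{lem:lbreg}
On $\tau$-regenerative walks with visible regenerations, the multivariate problem requires $\Omega(T/\log T+N\sqrt{T\tau})$ transition queries.
\end{lemma}

\begin{proof}
Let $h=\tau$ and $m=\lfloor T/\tau\rfloor$. Besides $s_0$, the states are tuples $(j,\ell,i,t,b)$ with $t\in[h]$ and $b\in\{0,1\}$. Let $\nu$ be the law of $(j,\ell,i,1,x_{j,\ell,i,1})$ for uniformly random $(j,\ell,i)$. From $s_0$ and from the states with $t=h$, the walk draws its next state from $\nu$. We set $a=1$ on these states and $a=0$ elsewhere. From any other state it moves to $(j,\ell,i,t+1,b\oplus x_{j,\ell,i,t+1})$. This walk is $\tau$-regenerative, and each transition query costs $\O(1)$ queries to $x$.

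A path contains $m$ complete rounds, each of which computes the parity of a random row. If none of these rows is odd, the reward is $0$. Otherwise, let $(j,\ell,i)$ be the first odd row, and pay $\mathbf r_j$ if $i\le m$ and $-\mathbf r_j$ if $i>m$. The value has the form of Lemma~\ref{lem:embed}, with $\eta=1-(1-\frac1{2m})^m\ge1/3$. Lemma~\ref{lem:adv} gives the bound $\Omega(dk\sqrt m\,\tau)=\Omega(N\sqrt{T\tau})$.

For the other term, let $x\in\{0,1\}^h$ with $h=\lfloor T/\ln(2T)\rfloor$. Let every step move to $(t,x_t)$ for an independent uniform $t\in[h]$, and take $a=1$. With probability at least $1/2$, the path contains every index. In that case pay $\pm\mathbf r_1$ according to the parity of $x$, and otherwise pay $0$. Since $\norm{O\mathbf r_1}_p\ge d^{1/p-1}\sigma/2\ge60\varepsilon$, the estimate reveals the parity. This takes $\Omega(h)$ queries \cite{BBC01}.
\end{proof}

\subsection{Lower bounds for walks that mix in two steps}

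We need the following result of Zhandry.

\begin{lemma}[{\cite[Theorem 7.3]{Zha12}}]\label{lem:zhandry}
Let $\mathcal D_r$, for $r\in\N\cup\{\infty\}$, be distributions on the functions between two finite sets. Suppose that, for every $e$, the probability of any $e$ prescribed function values is a polynomial of degree at most $e$ in $1/r$. Then $Q$ quantum queries distinguish $\mathcal D_r$ from $\mathcal D_\infty$ with advantage $\O(Q^3/r)$.
\end{lemma}

\begin{lemma}[Lower bound with exact two-step mixing]\label{lem:lbmix}
On walks for which all rows of $P^2$ are equal, the multivariate problem requires $\Omega(NT)$ queries to $D_P$. States of $\O(NT+T\log T)$ bits suffice.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:adv} with $m=1$ and $h=T$. Let $\Lambda=[d]\times[k]$. For $\lambda\in\Lambda$, write $x_{\lambda,1},\dots,x_{\lambda,T}$ for the bits of its first row and $b_\lambda$ for their parity, so that $y_\lambda=2b_\lambda-1$.

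Let $r$ be a sufficiently large constant multiple of $\lceil NT\rceil^3$. Let $W$ be a set of vertices whose size is the least multiple of $dk$ above $100(2T+1)^2(2r)^{2T+1}$. Fix a map $\lambda:W\to\Lambda$ with fibers of equal size, and a root $o\notin W$.

\emph{The instances.} For $v\in W$, choose independent uniform $\phi_1(v),\dots,\phi_{T-1}(v)\in\mathbb F_2^\Lambda$, and let $\phi_T(v)=0$. For $u,v\in W$, define the edge labels
\[\lab(o,v)=b_{\lambda(v)}+\phi_1(v)_{\lambda(v)},\qquad\lab(u,v)=\big(\phi_{t-1}(u)+\phi_t(v)\big)_{t=2}^T,\]
and pad them to $dkT$ bits. For each $u\in W\cup\{o\}$, choose an independent uniform permutation $G_u$ of $W$.

A state is a triple consisting of an index in $W$, a vertex and a label, and $s_0$ has vertex $o$. From a state with vertex $u$, the walk draws a uniform $i\in W$ and moves to
\[\big(i,\;G_u(i),\;\lab(u,G_u(i))\big).\]
The next vertex is uniform on $W$, and a row of $P$ depends only on the vertex. Hence all rows of $P^2$ are equal. We implement $D_P$ by preparing the uniform superposition over $i$ and adding the other two entries into their registers. This circuit leaves no garbage, and it is also well defined when the $G_u$ are arbitrary functions.

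On a path with vertices $o,v_1,\dots,v_T$, let $\lambda=\lambda(v_1)=(j,\ell)$. Add the first label to the $(t,\lambda)$-entries of the $t$th labels, for $t=2,\dots,T$. The reward is $\mathbf r_j$ if this sum is $1$, and $-\mathbf r_j$ otherwise. The sum telescopes to $b_\lambda$, so the value has the form of Lemma~\ref{lem:embed} with $\eta=1$. Suppose that an algorithm solves these instances with $Q\le NT$ queries.

\emph{Making the graph sparse.} Following \cite{Zha15}, let $\mathcal D_r$ choose each $G_u$ independently, as a uniform function $W\to[r]$ followed by a uniform injection of its image into $W$. Write $(r)_c$ for the falling factorial. If we prescribe $G_u$ at $e$ distinct points, with $c$ distinct values, the probability is $(r)_c/(r^e(|W|)_c)$. This is a polynomial of degree at most $e$ in $1/r$, and its value at $1/r=0$ is the probability for a uniform permutation.

Taking products over $u$, we see that Lemma~\ref{lem:zhandry} applies to $G=(G_u)_u$. For fixed $x$ and $\phi$, a call to $D_P$ costs $\O(1)$ queries to $G$. So with $G\sim\mathcal D_r$, the algorithm still outputs an $\varepsilon$-approximation of the original $OV$, with probability at least $0.65$.

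Let $\Gamma$ be the directed graph with an edge $(u,v)$ for each $v$ in the image of $G_u$. Any $e$ distinct edges are all present with probability at most $(r/|W|)^e$. Let $\dist(v)$ be the distance from $o$ when directions are ignored, and let $\mathcal B=\{v:\dist(v)\le T\}$.

If the undirected multigraph induced on $\mathcal B$ is not a tree, then there is a simple path from $o$ with $j\le2T$ edges, and one further edge from its endpoint back to the path. The expected number of such configurations is at most
\[\sum_{j=0}^{2T}|W|^j(j+1)2^{j+1}\Big(\frac r{|W|}\Big)^{j+1}\le\frac{(2T+1)^2(2r)^{2T+1}}{|W|}\le0.01.\]

\emph{Simulating the labels.} Our algorithm for $x$ draws $G\sim\mathcal D_r$ itself, and gives up if $\mathcal B$ is not a tree. Otherwise, consider the tree path from $o$ to $v\in\mathcal B\setminus\{o\}$. Let $\lambda^*(v)$ be the value of $\lambda$ at its first vertex after $o$. Let $\height(v)$ be the number of edges it traverses forwards minus the number it traverses backwards. For $t\in[T]$, define
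\[\Delta_t(v)=\e_{\lambda^*(v)}\sum_{t'=\dist(v)+1}^Tx_{\lambda^*(v),t'}\qquad\text{if }v\in\mathcal B\setminus\{o\}\text{ and }t=\height(v),\]
and $\Delta_t(v)=0$ otherwise. Then $\Delta_T=0$, because $\height(v)=T$ forces $\dist(v)=T$.

Draw $\phi^0$ with the law of $\phi$, and set $\phi=\phi^0+\Delta$. Given $G$ and $x$, this $\phi$ has the correct law. We claim that every edge label of $\Gamma$ now depends on at most one bit of $x$, at a position determined by $G$. There are three cases.
\begin{enumerate}
\item An edge $(o,v)$ has $\dist(v)=\height(v)=1$. Its label is $\phi_1^0(v)_{\lambda(v)}+x_{\lambda(v),1}$.
\item An edge $(u,v)$ within $\mathcal B\setminus\{o\}$ is a tree edge. Thus $\lambda^*(u)=\lambda^*(v)$, $\height(v)=\height(u)+1$, and the two distances differ by one. So $\Delta_{t-1}(u)+\Delta_t(v)$ vanishes unless $t=\height(v)$. In that case it equals $\e_{\lambda^*(v)}\,x_{\lambda^*(v),\max\{\dist(u),\dist(v)\}}$.
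\item On any other edge, each endpoint is outside $\mathcal B$ or at distance exactly $T$. So $\Delta$ vanishes at both endpoints.
\end{enumerate}
The circuit for $D_P$ only reads labels of edges of $\Gamma$, so we can simulate it with two queries to $x$. By Lemma~\ref{lem:embed}, we solve the problem of Lemma~\ref{lem:adv} on every input with $2Q$ queries and success probability at least $0.64$. Hence $Q=\Omega(dkT)=\Omega(NT)$. Finally, a state has $dkT+\O(\log|W|)=\O(NT+T\log T)$ bits.
\end{proof}

\subsection{Results}

\begin{theorem}[Lower bounds on the transition complexity]\label{thm:lower}
Let $p,q\in[1,\infty]$, let $O$ be orthogonal, and suppose that $N\ge120d$. Even if the reward function is known, the multivariate problem requires
\begin{enumerate}
\item $\Omega(T/\log T+N\sqrt{T\tau})$ transition queries on $\tau$-regenerative walks, for every $\tau\in[T]$, whether the regenerations are visible or hidden;
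\item $\Omega(NT)$ transition queries on walks that are exactly stationary after two steps from every state, even with a sampler for the stationary distribution.
\end{enumerate}
Both bounds are optimal up to polylogarithmic factors.
\end{theorem}

\begin{proof}
The bounds are Lemmas~\ref{lem:lbreg} and~\ref{lem:lbmix}. In the second case, two steps of the walk form a stationary sampler. The matching upper bounds are Theorem~\ref{thm:upper} and \cite[Theorem 4.10]{CJ21}.
\end{proof}

Probability and distribution oracles require non-negative rewards. This restriction changes only the constants, since the positive and negative parts of our rewards can be estimated separately.

\section{Applications}\label{sec:app}

\subsection{Discounted rewards}

In the cumulative-depth setting of \cite{CJ21}, the reward is $\sum_t\gamma^tR^{(t)}(s_0,\dots,s_t)$. The worst-case transition complexity is $\tT(N(T^*)^2)$, where $T^*=\min\{T,1/(1-\gamma)\}$. Truncating the sum at depth $\tO(T^*)$ gives an exact-depth reward of norm $\O(T^*)$. For $\tau\le T^*/2$, Theorem~\ref{thm:upper} therefore improves the complexity to $\tO(N(T^*)^{3/2}\sqrt\tau)$.

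Both lower bounds transfer. Take an instance of depth $\lfloor T^*/2\rfloor$ and pay its reward at every time in $[T^*/2,T^*]$. These times have total discount weight $\Omega(T^*)$. In particular, two-step mixing leaves the complexity at $\tT(N(T^*)^2)$.

For path-independent rewards on the same walks, $\tO(NT^*)$ queries suffice, because all $s_t$ with $t\ge2$ have the same law. The cumulative-depth and path-independent settings, which have equal complexities in \cite{CJ21}, are thus separated by a factor $T^*$ on these walks.

\subsection{Simulations driven by independent inputs}

Suppose that a computation consumes $T$ independent draws from an expensive sampler. It might be a statistical test, a training run, or a pricing model with independent increments. Its internal state can have arbitrarily long memory, because we may regard the draws as the walk and the whole computation as the reward. Then $\tau=1$, and the expectation of a bounded output can be estimated with $\tO(T+\sqrt T/\varepsilon)$ calls to the sampler. Amplitude estimation applied to the whole computation uses $\Theta(T/\varepsilon)$ calls.

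\section{Discussion \& Outlook}\label{sec:disc}

The factor $T$ in \cite{CJ21} can be reduced whenever the path can be assembled from short independent pieces, even if the assembly needs negative weights. Decay of correlations is not enough. In the walks of Lemma~\ref{lem:lbmix}, states two steps apart are independent, but an algorithm cannot join a new beginning to an old ending.

Our bounds count queries. A general reward reads the whole path, so the savings matter when transitions dominate the cost, and we make no claim about the total gate count.

Several questions remain open. With hidden regenerations, we attain the optimal transition complexity and the optimal reward complexity with different algorithms. We do not know whether one algorithm attains both, or whether the exponent $3/4$ reflects a true trade-off between the two oracles. Our algorithms also need a sampler for $\nu$, and we do not know whether the mere existence of a one-step minorization suffices. Finally, our lower bounds do not cover the low-precision regime $N\ll d$.

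\appendix

\section{Moment bound for the likelihood ratio of a block}

Here we prove \eqref{eq:moment}. In state $s$, the moments of the likelihood ratio grow at a rate proportional to $|z|^2a(s)$, while the block ends at rate $\theta a(s)$. The bound compares these two rates.

\begin{lemma}[Moments of the likelihood ratio]\label{lem:moment}
Let $\theta\le1/2$, $J\in\N$ and $z\in\mathbb C$. Then $\pi_z$ vanishes wherever $\pi_0$ does. If moreover $32J^2|z|^2\le\theta$, then $\E_{\pi_0}|\pi_z/\pi_0|^{2J}\le1+32J^2|z|^2/\theta$.
\end{lemma}

\begin{proof}
Both $a(s)\nu(s')$ and $a(s)P(s,s')$ lie in $[0,P(s,s')]$, and $K\ge P/2$. So \eqref{eq:Mz} can be written entry-wise as $M_z=K\cdot(1+z\xi)$, where
\[\xi(s,s')=\frac{a(s)(\nu(s')-P(s,s'))}{K(s,s')}\in[-2,2],\]
with $\xi=0$ where $P=0$. This proves the first claim. We also have
\[\sum_{s'}K(s,s')\xi(s,s')=0,\qquad\sum_{s'}K(s,s')\xi(s,s')^2\le2a(s)\norm{\nu-P(s,\cdot)}_1\le4a(s).\]

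For complex $w$ with $2J|w|\le1$, expanding $(1+w)^J(1+\overline w)^J$ gives
\[|1+w|^{2J}\le1+2J\operatorname{Re}w+\big(e^{2J|w|}-1-2J|w|\big)\le1+2J\operatorname{Re}w+4J^2|w|^2.\]
This applies to $w=z\xi$, since $4J|z|\le1$. Let $\widetilde K=K\cdot|1+z\xi|^{2J}$ entry-wise, and let $\kappa=16J^2|z|^2/\theta\le1/2$. Summing over a row, we find
\[\widetilde K\mathbf 1\le\mathbf 1-\theta a+16J^2|z|^2a=\mathbf 1-(1-\kappa)\theta a.\]
By \eqref{eq:block}, it follows that
\[\E_{\pi_0}\left|\frac{\pi_z}{\pi_0}\right|^{2J}=\iota P^{L-1}\sum_{j\ge0}\widetilde K^j\,\theta a\le\frac1{1-\kappa}\,\iota P^{L-1}\sum_{j\ge0}\widetilde K^j(\mathbf 1-\widetilde K\mathbf 1)\le\frac1{1-\kappa}\le1+2\kappa,\]
where the last sum telescopes.
\end{proof}

\end{document}
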